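# Sharp temperature thresholds for the complexity of Fermi–Dirac neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fermi–Dirac neuron outputs the expectation of $\tanh(H/T)$, where $H$ is a $k$-local Hamiltonian and $T$ is a temperature. He, Liu, and Wilde proved that estimating this output is BQP-complete for $k\ge5$ at inverse-polynomial temperature, and they asked how the power of the neuron depends on $T$. Here we determine this dependence for every $k\geq2$, for $n$ qubits with bounded Pauli coefficients and the all-zeros input. At inverse-polynomial accuracy, the problem is BQP-complete for $T=n^{k-1-\delta}$ and in P for $T=n^{k-1+\delta}$, for every $\delta>0$. At constant accuracy, the transition instead occurs at $T=n^{k-3/2}$. Between the two thresholds, every constant accuracy is classically achievable, while inverse-polylogarithmic accuracy is BQP-hard. The hardness proof uses a strongly coupled qubit encoded in the middle of the spectrum of a collective spin. The constant-accuracy algorithm follows Gaussian fluctuations until they become large, after which, as we prove, the remaining dynamics is not needed.

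## I. Introduction

### A. Background and motivation

A basic question about any quantum learning model is where in its parameter space a classical computer can imitate it. He, Liu, and Wilde [1] recently quantized the classical neuron by applying its activation function to a Hamiltonian. For the hyperbolic tangent, the resulting Fermi–Dirac neuron has expected output $\operatorname{Tr}[\tanh(H/T)\rho]$ on an input state $\rho$.

Their main complexity theorem [1, Theorem 11] states that estimating this output is BQP-complete for $k$-local $H$ with $k\geq5$ and $T=1/\operatorname{poly}(n)$. Its proof resolves the ground energy of a circuit Hamiltonian and so needs a very low temperature. How the power of the neuron varies with temperature was left open [1, Section XI].

This question requires a fixed input and a fixed energy unit. An arbitrary $\rho$ could carry the computation itself, and repeating the terms of $H$ would rescale $T$. We therefore take
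$$
H=\sum_{P}\theta_PP,\qquad |\theta_P|\le1,\qquad F_T(H):=\langle0^n|\tanh(H/T)|0^n\rangle, \tag{1}
$$
where $P$ runs over the distinct $n$-qubit Pauli strings of weight at most $k$. For $k=2$, this is the second-order neuron of [1, Eq. (9)] with bounded weights.

### B. Summary of contributions

We classify the estimation of $F_T(H)$ at $T=n^\tau$, apart from the two critical exponents themselves.

| Temperature exponent | Constant accuracy | Inverse-polynomial accuracy |
|---|---|---|
| $\tau<k-\frac32$ | BQP-complete | BQP-complete |
| $k-\frac32<\tau<k-1$ | in P | BQP-complete |
| $\tau>k-1$ | in P | in P |

In particular, two-local neurons are BQP-complete at $T=n^{0.99}$. Two is the smallest possible locality, because the energy of a one-local Hamiltonian in a product state can be sampled classically.

The two-local hardness of Cade et al. [2], padded with spectator qubits, reaches only $\tau<k-2$. The last row of the table follows from known cluster-expansion methods [3, 4], and we include a short proof of it. The new results are the two hardness ranges and the classical algorithm in the middle row.

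### C. Paper organization

Section II states the main theorem. Section III constructs the hard instances, and Section IV gives the classical algorithms. Section V discusses connections with earlier work, and Section VI concludes. The appendices contain the derivations.

## II. Complexity as a function of temperature

Fix an integer $k\ge2$ and a rational number $\tau$.

**Problem 1.** The input consists of $n$ in unary, a Hamiltonian of the form (1) with rational coefficients, and rationals $\beta<\alpha$. Set $T=n^\tau$. Distinguish between the promised alternatives
$$
\text{YES}:\ F_T(H)\ge\alpha,\qquad\qquad \text{NO}:\ F_T(H)\le\beta .
$$

**Theorem 1.** *The following hold, with hardness under polynomial-time many-one reductions.*

1. *If $\tau<k-1$, Problem 1 is BQP-complete for $\alpha-\beta\ge1/\operatorname{poly}(n)$. It is already hard for $\alpha=-\beta\ge(\ln n)^{-c}$, where $c$ is an absolute constant.*
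2. *If $\tau>k-1$, Problem 1 is in P for $\alpha-\beta\ge1/\operatorname{poly}(n)$.*
3. *If $\tau<k-\frac32$, Problem 1 is BQP-complete for $\alpha=-\beta=0.9$.*
4. *If $\tau>k-\frac32$, Problem 1 is in P whenever $\alpha-\beta$ is at least a fixed positive constant.*

Problem 1 is a restriction of [1, Problem 1]. Containment in BQP follows from [1, Algorithm 2], which estimates $F_T(H)$ to accuracy $\varepsilon$ in time $\operatorname{poly}(n,1/T,1/\varepsilon)$. We prove hardness in Section III and parts 2 and 4 in Section IV.

## III. BQP-hardness at high temperature

Fix an instance of a BQP problem, decided by a circuit of size $m$. Set $y=1$ for a YES instance and $y=-1$ for a NO instance. A *one-body operator* is a real linear combination of the identity and single-qubit Pauli operators. We write $\nu_i=|1\rangle\langle1|_i$. We first work at $T=1$ and make the two-qubit coefficients as small as possible.

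### A. Interactions of constant rank

**Proposition 1.** *There is an absolute constant $r$ for which the following holds. In polynomial time, one can construct numbers $\omega_j\in\{1,-3\}$ and one-body operators $A_0,\dots,A_r$ on $\operatorname{poly}(m)$ qubits, with coefficients bounded by $\operatorname{poly}(m)$, such that*
$$
G:=A_0-\sum_{j=1}^rA_j^2/\omega_j\qquad\text{satisfies}\qquad yF_1(G)\ge0.98 .
$$

*Proof.* See Appendix A.2. ∎

Each square can be mediated by a block of $N$ new qubits. With $\mathcal N_j:=\sum_i\nu_{j,i}$ and $x_j:=N^{-1/2}\sum_iX_{j,i}$ on block $j$, define
$$
G_N:=A_0+\sum_{j=1}^r\left(\lambda^2\omega_j\mathcal N_j+\lambda x_jA_j\right).
$$

**Proposition 2.** *There is $\lambda=\operatorname{poly}(m)$ such that $yF_1(G_N)\ge0.97$ for all $N\ge1$.*

*Proof.* See Appendix A.3. ∎

### B. A collectively enhanced qubit

The two-qubit coefficients of $G_N$ scale as $N^{-1/2}$. To reach $N^{-1}$, we need a mediator on which the total spin has matrix elements of order nearly $N$. We obtain one from the two-axis twisting Hamiltonian [5],
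$$
B:=\frac1N\sum_{i<i'}(X_iX_{i'}-Y_iY_{i'}).
$$

**Lemma 1.** *Let $N\geq5$ with $N\equiv1\pmod 4$, and set $\ell:=2(1+\ln N)$. On the symmetric subspace, $\ker B$ has an orthonormal basis $|\bar0\rangle,|\bar1\rangle$, and:*

1. *every nonzero eigenvalue of $B$ has modulus at least $1/(2\ell)$;*
2. *$\langle\bar1|0^N\rangle=0$, and $e_0:=\langle\bar0|0^N\rangle\ge\ell^{-1/2}$;*
3. *the compressions of $\bar X:=N^{-1}\sum_iX_i$ and $\bar Z:=N^{-1}\sum_iZ_i$ to $\ker B$ are $g_xX$ and $g_zZ$, with efficiently computable $g_x,g_z\ge1/(8\ell)$.*

*Proof.* See Appendix A.4. ∎

In $G_1$, each mediator is a single qubit. Replace it by a block of $N$ qubits, substituting $\bar X_j/g_x$ for $X_j$ and $\bar Z_j/g_z$ for $Z_j$. Call the result $V$, and set
$$
G_N':=\Lambda\sum_{j=1}^r\kappa^jB_j+V .
$$

**Proposition 3.** *There are $\kappa,\Lambda=\operatorname{poly}(m,\ell)$ such that $yF_1(G'_N)\ge0.96\,\ell^{-r}$.*

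*Proof.* See Appendix A.5. ∎

The input has weight at least $\ell^{-r}$ on the encoded mediators, which is why $r$ must be constant. Almost all of the remaining weight lies at large positive or negative energy, and these two contributions cancel.

### C. Raising the temperature

*Proof of hardness in parts 1 and 3 of Theorem 1.* For part 1, use $G_N'$ and set $a=1$. For part 3, use $G_N$ and set $a=3/2$. In both cases, the Pauli coefficients of weight $w\in\{0,1,2\}$ have modulus at most $pN^{a-w}$, where $p=\operatorname{poly}(m,\ln N)$.

Append $N$ spectator qubits. Multiply each term of weight $w$ by the average of all $\binom N{k-w}$ spectator $Z$-strings of weight $k-w$. Each average fixes the spectator state $|0^N\rangle$, so $F_1$ is unchanged. The resulting Hamiltonian $G''$ acts on $n=\Theta(N)$ qubits. It consists of distinct strings of weight $k$, with coefficients $O(pN^{a-k})$.

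Set $H=n^\tau G''$, so that $F_T(H)=F_1(G'')$. Since $\tau<k-a$, the coefficients of $H$ have modulus below one when $N$ is a sufficiently large polynomial in $m$. By Lemma 3 in Appendix A.1, they can be rounded to rationals with negligible error. Propositions 2 and 3 now give the stated thresholds, with $c=r+1$. ∎

## IV. Classical simulation above the thresholds

### A. Reduction to the Loschmidt amplitude

Set $h:=H/n^{k-1}$, $\vartheta:=T/n^{k-1}$, and $L(t):=\langle0^n|e^{-iht}|0^n\rangle$. From now on, $C$ denotes constants that depend only on $k$. The Fourier identity
$$
\tanh x=\int_0^\infty\frac{\sin(xt)}{\sinh(\pi t/2)}\,dt \tag{2}
$$
shows that $F_T(H)=\mathcal I(\infty)$, where
$$
\mathcal I(t_*):=-\int_0^{t_*}\frac{\vartheta\operatorname{Im}L(t)}{\sinh(\pi\vartheta t/2)}\,dt .
$$

**Lemma 2.** *Let $0<t_*\le n$ and $\xi,\eta\in(0,1/2)$.*

1. *From $\operatorname{poly}(n,1/\xi)$ values of $L$ on $[0,t_*]$, each with error $\xi$, one can compute $\mathcal I(t_*)$ with error $O(\xi\ln(n/\xi))$.*
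2. *If $\vartheta t_*\ge1$, then $|F_T(H)-\mathcal I(t_*)|\le Ce^{-\vartheta t_*}$.*
3. *If $\int_0^{t_*}|L(t)|\,dt\le2\eta t_*$, then $|F_T(H)-\mathcal I(t_*)|\le C\sqrt\eta$.*

*Proof.* See Appendix B.1. ∎

### B. Inverse-polynomial accuracy

**Proposition 4.** *For fixed $\delta>0$ and $|t|\le n^{-\delta}$, one can compute $L(t)$ to any fixed inverse-polynomial accuracy in deterministic polynomial time.*

*Proof.* See Appendix B.2. ∎

*Proof of part 2 of Theorem 1.* Write $\tau=k-1+2\delta$ and take $t_*=n^{-\delta}$, so that $\vartheta t_*=n^\delta$. Combine Proposition 4 with parts 1 and 2 of Lemma 2. ∎

### C. Constant accuracy

Let $\tau\ge k-\frac32+2\delta$ with $0<\delta<\frac12$. We must now handle times up to $t_{\max}:=n^{1/2-\delta}$.

For a product unitary $R=\bigotimes_iR_i$, expand $R^\dagger hR$ in tensor products of $I$, $\sigma^+=|1\rangle\langle0|$, $\sigma^-=|0\rangle\langle1|$, and $\nu$:
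$$
R^\dagger hR=f_0I+\sum_if_i+\tilde h .
$$
Here $f_i$ collects the terms supported on qubit $i$, and $\tilde h$ those supported on at least two qubits. Let $R(t)$ solve the mean-field equations
$$
i\dot R_i=R_if_i,\qquad R_i(0)=I. \tag{3}
$$

Keep only the terms $\sigma_i^\pm\sigma_j^\pm$ of $\tilde h(t)$, with all four choices of signs, and replace $\sigma_i^-$ by a bosonic annihilation operator $a_i$. This gives
$$
Q(t)=\sum_{i\ne j}u_{ij}a_i^\dagger a_j+\frac12\sum_{i\neq j}\left(v_{ij}a_i^\dagger a_j^\dagger+\text{h.c.}\right),\qquad v=v^T .
$$
Let $\Gamma(t)$ be the propagator of $Q$. The evolved vacuum is a Gaussian state $\gamma=\gamma_0\exp(\frac12\sum K_{ij}a_i^\dagger a_j^\dagger)|0\rangle$, where
$$
i\dot K=v+uK+Ku^T+K\bar vK,\qquad i\dot\gamma_0=\tfrac12\operatorname{Tr}[\bar vK]\gamma_0, \tag{4}
$$
with $K(0)=0$ and $\gamma_0(0)=1$.

Write $R_i^\dagger|0\rangle=e^{i\phi_i}(c_i|0\rangle+s_i|1\rangle)$ with $c_i\ge0$, and let $\mathcal N$ be the number operator. We measure the displacement and the fluctuations by
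$$
D:=\sum_i|s_i|^2,\qquad M:=1+\langle\gamma|\mathcal N|\gamma\rangle=1+\operatorname{Tr}\left[K^\dagger K(I-K^\dagger K)^{-1}\right].
$$
Let $S:=\{i:|s_i|>n^{-\delta/4}\}$, and let $z$ be the vector $s$ with its entries in $S$ set to zero. Define $\tilde L(t):=0$ if $D>n^{\delta/4}$, and otherwise
$$
\tilde L(t):=e^{-i\int_0^tf_0-i\sum_i\phi_i}\Big(\prod_{i\in S}c_i\Big)\gamma_0\exp\left(-\tfrac12\|z\|^2+\tfrac12\bar z^TK\bar z\right). \tag{5}
$$

**Algorithm 1.** Given a constant $M_0>1$, estimate $F_T(H)$ as follows.

1. Integrate (3) and (4) up to a time $t_*\le t_{\max}$ such that $M\le CM_0$ on $[0,t_*]$, and either $M(t_*)\ge M_0$ or $t_*=t_{\max}$.
2. Evaluate $\mathcal I(t_*)$ as in Lemma 2, using $\tilde L$ in place of $L$, and output the result.

**Proposition 5.** *Algorithm 1 runs in deterministic polynomial time. On $[0,t_*]$,*
$$
|L-\tilde L|=O(n^{-\delta/8}),\qquad |\tilde L|\le M^{-1/4}e^{-D/(4M)} .
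$$

*Proof.* See Appendix B.3. ∎

An instability can stop the algorithm long before $t_{\max}$. The next proposition shows that this is harmless.

**Proposition 6.** *For every $\eta\in(0,1/2)$, there is $M_0$ such that the following holds for all large $n$, uniformly in $H$. If $M(t_*)\ge M_0$, then $\int_0^{t_*}|L(t)|\,dt\le2\eta t_*$.*

*Proof.* See Appendix B.4. ∎

The reasoning is as follows. At a time when $|L|$ is appreciable, the evolution increases excitation numbers by only a bounded factor. If such times were frequent, $t_*$ would be a signed sum of boundedly many of them, and so $M(t_*)$ could not be large.

*Proof of part 4 of Theorem 1.* Choose $M_0$ from Proposition 6. By Proposition 5 and Lemma 2, Algorithm 1 computes $\mathcal I(t_*)$ with error $o(1)$. If $t_*=t_{\max}$, then $\vartheta t_*\ge n^\delta$ and part 2 of Lemma 2 applies. Otherwise, part 3 applies. The total error is at most $C\sqrt\eta+o(1)$, which is below $(\alpha-\beta)/2$ for a small constant $\eta$ and all large $n$. Instances with bounded $n$ are solved by diagonalization. ∎

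## V. Connections with earlier work

The closest work on the hardness side is that of Yin [6], on time-dependent all-to-all Hamiltonians. He implements a gate in time $N^{-1/2+\delta}$ with two-local terms, and in time $N^{-1+\delta}$ by spin squeezing with terms of large constant locality. The idea of speeding up interactions through a collective spin is due to this line of work. Here, the Hamiltonian must be static and the answer must be visible in the energy distribution of a product state. Lemma 1 achieves this with two-local terms.

Proposition 1 combines the Feynman–Kitaev construction [7] with a hopping encoding in the style of Mizel, Lidar, and Mitchell [8]. The additional point is the constant rank. Proposition 2 is a collective form of the mediator gadget of Oliveira and Terhal [9]. Doublets of quadratic spin Hamiltonians have been used as qubits before, for example the lowest doublet in [10].

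On the classical side, methods based on polynomial approximation [11] resolve energies at a constant fraction of the total interaction strength, which can be of order $n^k$. Cluster expansions compute Loschmidt amplitudes at short times, for bounded-degree [3] and long-range [4] interactions. They also compute local observables of all-to-all models at constant times [12]. Proposition 4 uses the standard arguments of [13].

The Gaussian approximation behind Proposition 5 adapts the Hepp–Bogoliubov method for mean-field bosons [14] to distinguishable spins. Proposition 6 is what allows it to be used without any stability assumption.

## VI. Conclusion

Fermi–Dirac neurons with bounded weights remain universal at polynomially large temperatures, even with two-local terms and the all-zeros input. Unless BQP = P, their universality ends at the exponent $k-1$ for inverse-polynomial accuracy and at $k-\frac32$ for constant accuracy.

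Several questions remain. Theorem 1 does not cover the critical exponents themselves. In the intermediate range, the transition in accuracy lies somewhere between constant and $(\ln n)^{-c}$, and we have not optimized $c$. All of our results concern the worst case, and the complexity of neurons produced by training is open.

## Appendix A: Derivations for BQP-hardness

### 1. Perturbing the activation observable

The first bound below is a finite-difference counterpart of the derivative formula in [1, Theorem 1].

**Lemma 3.** *For Hermitian $H,G$, an isometry $W$, and any $Y$ of the same shape as $W$,*
$$
\|\tanh(H)W-W\tanh(G)\|\le2\|Y\|+\|H(W+Y)-(W+Y)G\|. \tag{A1}
$$
*In particular, suppose that $H=H_0+V$, $H_0W=0$, and $G=W^\dagger VW$. Suppose also that the range of $(I-WW^\dagger)VW$ lies in the spectral subspace $|H_0|\ge\Delta$. Then*
$$
\|\tanh(H)W-W\tanh(G)\|\le2\|V\|(1+\|V\|)/\Delta. \tag{A2}
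$$

*Proof.* Let $Z=W+Y$. Duhamel's formula gives $\|e^{iHt}Z-Ze^{iGt}\|\le|t|\,\|HZ-ZG\|$. Insert this into (2) and use $\int_0^\infty t/\sinh(\pi t/2)\,dt=1$. Replacing $Z$ by $W$ costs at most $2\|Y\|$, which proves (A1).

For (A2), take $Y=-H_0^{-1}(I-WW^\dagger)VW$. Then $\|Y\|\le\|V\|/\Delta$ and $HZ-ZG=VY-YG$. ∎

### 2. Proof of Proposition 1

We may assume that the circuit $U$ starts from $|0\cdots0\rangle$, errs with probability at most $10^{-3}$, and consists of real single-qubit gates and controlled-$Z$ gates [15]. By swapping into fresh qubits after each gate, as in [9], we may also assume that each qubit meets $O(1)$ gates.

*Encoding.* Represent logical qubit $s=1,2,\dots$ by a particle, that is, one excitation on its own set of physical qubits, called sites. The sites are grouped into stations. An ordinary station has two sites, labeled by the logical value $x\in\{0,1\}$. Each particle starts at site $0$ of an ordinary station. Each *step* moves one particle to a new station, with specified real amplitudes.

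A single-qubit gate is one step, whose amplitudes are the matrix entries of the gate. A controlled-$Z$ gate consists of four consecutive steps:

1. The control moves, by the identity, to a two-site *exposed* station.
2. The target moves from $x$ to the sites $(x,0)$ and $(x,1)$ of a four-site *guess* station, each with amplitude one.
3. The target moves from $(x,g)$ to site $x$ of an ordinary station, with amplitude $(-1)^{xg}$.
4. The control moves, by the identity, to an ordinary station.

Add identity steps so that the number $K$ of steps is even, the first step is an identity, and the last is an identity on the output qubit. Multiply the amplitudes of the first step by $\epsilon:=10^{-3}K^{-1/2}$. Number the sites of particle $s$ as $(s,a)$, with $a\le d=O(1)$.

*Constraints.* Let $d_l$ be the sum of $\nu$ over the station created by step $l$ and all later stations of the same particle. Define
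$$
E_0:=\sum_ss\Big(\sum_a\nu_{s,a}-1\Big),\qquad E_1:=\sum_{l=1}^K(2l-1)d_l-\Big(\sum_{l=1}^Kd_l\Big)^2,
$$
$$
E_2:=\sum_{\text{guess}}\nu_{(x,g)}-\Big(\sum_{\text{guess}}(-1)^g\nu_{(x,g)}\Big)\Big(\sum_{\text{exposed}}(-1)^x\nu_x\Big).
$$
The sums in $E_2$ run over the sites of all guess or all exposed stations. Choose an integer $b=\operatorname{poly}(m)$ exceeding $\|E_1\|+\|E_2\|$. Then $E:=b^2E_0+bE_1+E_2$ is diagonal and integer valued, and it vanishes exactly where $E_0,E_1,E_2$ all vanish.

Call a basis state *legal* if $E=0$ and each particle has exactly one excitation. With one excitation per particle, $d_l$ indicates whether step $l$ has been taken. Any $l$ distinct positive odd numbers sum to at least $l^2$, with equality only for the first $l$. Hence $E_1=0$ means that the steps taken are exactly $1,\dots,l$ for some $l$. Given this, $E_2=0$ means that an occupied guess site has $g$ equal to the value of its control.

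The legal states are therefore $|l,\mathbf x\rangle$, where $0\le l\le K$ and $\mathbf x$ is any logical string.

*Propagation.* Let $t^s_{ab}$ be the amplitude of the step joining sites $(s,a)$ and $(s,b)$, or zero if there is none. Set
$$
V_0:=\sum_{a<b}\Big(\sum_st^s_{ab}X_{s,a}\Big)\Big(\sum_{s'}X_{s',b}\Big),
$$
where only existing sites are included.

Apply one term of $V_0$ to a legal state. If $s\ne s'$, then $E_0$ changes by $\pm s\pm s'\neq0$. If $s=s'$, the term either creates two excitations, which changes $E_0$ by $2s$, or moves the particle. In all cases, the result is legal or has $E\ne0$. The compression of $V_0$ to the legal space is
$$
V_1=\sum_{l=1}^K\epsilon_l\left(|l\rangle\langle l-1|\otimes U_l+\text{h.c.}\right),\qquad\epsilon_1=\epsilon,\quad\epsilon_l=1\ \ (l>1).
$$
Here $U_K\cdots U_1=U$, with each controlled-$Z$ gate acting at the third of its four steps.

The operator $V_1$ is unitarily equivalent to a weighted path on $\{0,\dots,K\}$, tensored with the identity. The path has the unit null vector
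$$
\zeta\propto|0\rangle+\epsilon\sum_{j=1}^{K/2}(-1)^j|2j\rangle .
$$
Deleting vertex $0$ leaves the eigenvalues $2\cos(\pi j/(K+1))$, $1\le j\le K$. These have modulus at least $2/(K+1)$ because $K$ is even. By interlacing, all eigenvalues of the path other than that of $\zeta$ obey the same bound.

*Readout.* Let $V_{\rm out}:=\nu_1-\nu_0$ on the final station of the output qubit, and set
$$
G:=\Lambda_2E+\Lambda_1V_0+10\,\zeta_K^{-2}\,V_{\rm out}.
$$
Apply (A2) twice: first to restrict to the legal space, and then to restrict to $\ker V_1$. Choosing $\Lambda_1$ and then $\Lambda_2$ polynomially large makes each error at most $10^{-3}$.

The kernel of $V_1$ consists of the history states $\sum_l\zeta_l|l\rangle\otimes U_l\cdots U_1|\varphi\rangle$. On $\varphi$, the compressed readout term acts as $-10\,U^\dagger Z_{\rm out}U$. The state $|0,\mathbf 0\rangle$ is within $10^{-3}$ of the history state with $\varphi=|\mathbf 0\rangle$. Hence $y\langle0,\mathbf0|\tanh(G)|0,\mathbf0\rangle\ge0.98$. Conjugating by $X$ on the initially occupied sites turns this input into the all-zeros state.

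Finally, $G$ is a one-body operator plus $O(d^2)$ products of two commuting one-body operators. The identity $4AA'=(A+A')^2-(A-A')^2$, followed by rescaling, gives the required form. ∎

### 3. Proof of Proposition 2

Write $G_N=\lambda^2\Omega+\lambda\Phi+A_0$, where $\Omega=\sum_j\omega_j\mathcal N_j$ and $\Phi=\sum_jx_jA_j$. Let $W$ append the mediators in the all-zeros state. On states with one or two mediator excitations, $\Omega$ takes values in $\{1,-3,2,-2,-6\}$, so it is invertible there.

Set $Y_1:=-\Omega^{-1}\Phi W$. Then $\Phi Y_1=W(G-A_0)+\Phi_2$, where the range of $\Phi_2$ has two mediator excitations. Set $Y_2:=-\Omega^{-1}\Phi_2$ and $Z:=W+Y_1/\lambda+Y_2/\lambda^2$. The terms of order $\lambda$ and $1$ cancel, leaving
$$
G_NZ-ZG=\lambda^{-1}(\Phi Y_2+A_0Y_1-Y_1G)+\lambda^{-2}(A_0Y_2-Y_2G).
$$
On states with at most two excitations, $x_j$ has norm at most $2\sqrt3$. Thus $Y_1$, $Y_2$, and both brackets have norm $\operatorname{poly}(m)$, uniformly in $N$. By (A1), a polynomially large $\lambda$ gives $|F_1(G_N)-F_1(G)|\le0.01$. ∎

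### 4. Proof of Lemma 1

Write $N=4J+1$. Let $|w\rangle$ be the normalized symmetric state of Hamming weight $w$, and let $S_+=\sum_i|1\rangle\langle0|_i$. Then
$$
S_+|w\rangle=\sqrt{u_w}\,|w+1\rangle,\qquad u_w:=(w+1)(N-w),\qquad NB=S_+^2+(S_+^\dagger)^2 .
$$
Put $b_w:=\sqrt{u_wu_{w+1}}$. We will use $u_{4l}=u_{4(J-l)}$ and $\sum_{w=0}^{N-1}1/u_w\le\ell/N$.

The operator $X^{\otimes N}$ commutes with $B$ and exchanges even and odd weights, so it suffices to study even weights. There, $NB$ is off-diagonal between the $J+1$ weights $4l$ and the $J$ weights $4l+2$. Its off-diagonal block is
$$
(\mathsf Cx)_l=b_{4l}x_l+b_{4l+2}x_{l+1},\qquad 0\le l<J.
$$
This map is onto and has a one-dimensional kernel. Hence $\ker B$ is spanned by
$$
|\bar0\rangle=\sum_{l=0}^J(-1)^le_l|4l\rangle,\qquad|\bar1\rangle=(-1)^JX^{\otimes N}|\bar0\rangle=\sum_{l=0}^J(-1)^le_{J-l}|4l+1\rangle,
$$
where $e_l>0$, $\sum_le_l^2=1$, and $e_{l+1}b_{4l+2}=e_lb_{4l}$.

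*Overlap.* Put $\rho_l:=e_l^2u_{4l}$. With $j=J-1-l$, direct calculation gives
$$
\frac{\rho_{l+1}}{\rho_l}=\frac{u_{4l+1}u_{4l+4}}{u_{4l+2}u_{4l+3}}=\left(1-\frac2{(4l+3)(4l+4)}\right)\left(1-\frac2{(4j+2)(4j+3)}\right).
$$
The two subtracted fractions, summed over all $l\ge0$ and all $j\ge0$ respectively, total $\ln2<3/4$. Thus $\rho_l$ is decreasing, $\rho_J\le\frac56\cdot\frac23\,\rho_0$, and
$$
Ne_0^2/4\le e_l^2u_{4l}\le Ne_0^2. \tag{A3}
$$
Summing the upper bound on $e_l^2$ gives $1\le e_0^2\ell$, which proves item 2.

*Gap.* Given a vector $\mathbf y$, solve $\mathsf Cx=\mathbf y$ in the form $x_l=(-1)^le_l\xi_l$ with $\xi_0=0$. The equations become $\xi_l-\xi_{l+1}=(-1)^l\mathbf y_l/(e_lb_{4l})$. By the Cauchy–Schwarz inequality and (A3),
$$
\|x\|^2\le\max_l|\xi_l|^2\le\|\mathbf y\|^2\sum_{l<J}\frac1{e_l^2u_{4l}u_{4l+1}}\le\frac{4\ell^2}{N^2}\|\mathbf y\|^2 .
$$
All $J$ singular values of $\mathsf C$ are therefore at least $N/(2\ell)$, which proves item 1.

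*Matrix elements.* By parity, the compression of $\bar X$ is off-diagonal and that of $\bar Z$ is diagonal. The latter is traceless because $X^{\otimes N}$ reverses $\bar Z$. From (A3) and $\sqrt{u_w}\le2J+1$,
$$
g_x=\frac1N\sum_{l=0}^Je_le_{J-l}\sqrt{u_{4l}}\ge\frac{e_0^2}4\cdot\frac{J+1}{2J+1}\ge\frac{e_0^2}8 .
$$
The properties of $\rho_l$ give $e_{J-l}\le e_l$ for $l\le J/2$, and $e_J^2\le\frac59e_0^2$. Hence
$$
g_z=\frac1N\sum_l(N-8l)e_l^2\ge\frac1N\sum_{l<J/2}(4J-8l)(e_l^2-e_{J-l}^2)\ge\frac{4J}N\cdot\frac49e_0^2\ge\frac{e_0^2}3 .
$$
This proves item 3. ∎

### 5. Proof of Proposition 3

Work in the product of the symmetric subspaces of the blocks, which is invariant and contains the input $\psi=|0\cdots0\rangle$. Put $H_0:=\Lambda\sum_j\kappa^jB_j$ and $\Delta:=\Lambda/(4\ell)$, with $\kappa\geq1$. Let $W$ encode each mediator in the kernel from Lemma 1.

Then $W^\dagger VW=G_1$ and $\|V\|\le\ell\operatorname{poly}(m)$. Each term of $V$ touches at most one block. The gap in Lemma 1 therefore verifies the hypothesis of (A2).

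Decompose $\psi=\psi_0+\psi_++\psi_-+\psi'$. Here $\psi_0=WW^\dagger\psi=e_0^rW|0\cdots0\rangle$, the vectors $\psi_\pm$ are the components with $\pm H_0\ge\Delta$, and $\psi'$ is the remainder.

In the state $\psi$, the $B_j$ are independent random variables with second moment $u_0u_1/N^2\le2$. They are symmetric, because $i^{\mathcal N_j}$ fixes $\psi$ and reverses $B_j$. Hence $\|\psi_+\|=\|\psi_-\|$.

Consider an outcome that contributes to $\psi'$, and let $j$ be its largest index with $B_j\ne0$. Since $|B_j|\ge1/(2\ell)$ and $|H_0|<\Delta$, we have $|\sum_{i<j}\kappa^iB_i|\ge\kappa^j/(4\ell)$. Chebyshev's inequality and a union bound give
$$
\|\psi'\|^2\le32r^2\ell^2/\kappa^2 .
$$

The Davis–Kahan theorem [16] states that $\|\mathbf 1_{H_0+V\le a}\,\mathbf 1_{H_0\ge a+g}\|\le\|V\|/g$ for $g>0$. Taking $a=g=\Delta/2$, and arguing likewise with reversed signs, we obtain
$$
\|\tanh(G_N')\psi_\pm\mp\psi_\pm\|\le4\|V\|/\Delta+2e^{-\Delta}.
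$$
Together with (A2), this yields
$$
\tanh(G'_N)\psi=e_0^rW\tanh(G_1)|0\cdots0\rangle+\psi_+-\psi_-+O\!\left(\frac\ell\kappa+\frac{(1+\|V\|)^2}\Delta\right).
$$
Choose $\kappa,\Lambda=\operatorname{poly}(m,\ell)$ so that the error has norm at most $0.01\,\ell^{-r}$. Taking the inner product with $\psi$ gives
$$
yF_1(G_N')\ge0.97e_0^{2r}-0.01\,\ell^{-r}\ge0.96\,\ell^{-r}.\qquad∎
$$

## Appendix B: Derivations for classical simulation

### 1. Proof of Lemma 2

Since $\|h\|\le Cn$, the function $L$ is $Cn$-Lipschitz and $|\operatorname{Im}L(t)|\le Cnt$. Times below $\xi/n$ therefore contribute $O(\xi)$. On the remaining times, the weight $\vartheta/\sinh(\pi\vartheta t/2)$ has integral $O(\ln(n/\xi))$. Replacing $L$ by a step function of mesh $\xi/n$ proves part 1. Part 2 follows from $|L|\le1$.

For part 3, let $\mu$ be the spectral measure of $h$ in $|0^n\rangle$. For each real $x_0$, the Fejér identity gives
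$$
\int\operatorname{sinc}^2\!\Big(\frac{(x-x_0)t_*}2\Big)d\mu(x)=\frac1{t_*}\int_{-t_*}^{t_*}\Big(1-\frac{|t|}{t_*}\Big)e^{ix_0t}L(t)\,dt\le4\eta .
$$
So every interval of length $1/t_*$ has $\mu$-measure at most $C\eta$.

The truncation error is $\int g\,d\mu$, where
$$
g(x)=\int_{t_*}^\infty\frac{\vartheta\sin(xt)}{\sinh(\pi\vartheta t/2)}\,dt .
$$
The weight is decreasing and at most $2/(\pi t)$. The second mean value theorem gives $|g(x)|\le4/(\pi|x|t_*)$, and (2) gives $|g(x)|\le1+2|x|t_*/\pi$. Thus $|g(x)|\le C\min\{1,1/(|x|t_*)\}$. Splitting the integral at $|x|t_*=\eta^{-1/2}$ proves the claim. ∎

### 2. Proof of Proposition 4

Remove the identity term, which contributes a known phase. Write $h=\sum_Ph_PP$, so that $\sum_{P\ni i}|h_P|\le C$ for each qubit $i$. For a set $S$ of qubits, let $Z_S(z)=\langle0^n|e^{zh_S}|0^n\rangle$, where $h_S$ contains the terms supported in $S$.

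In the exponential series, let $w(\mathcal C)$ be the sum of the words whose set of distinct terms is $\mathcal C$. This weight factorizes over the connected components of $\mathcal C$, where terms are adjacent if their supports meet. It also satisfies $|w(\mathcal C)|\le\prod_{P\in\mathcal C}(e^{|zh_P|}-1)$. For $i\in S$, factorization gives
$$
Z_S=Z_{S\setminus i}+\sum_{\mathcal C\text{ connected},\ i\in\operatorname{supp}\mathcal C\subseteq S}w(\mathcal C)\,Z_{S\setminus\operatorname{supp}\mathcal C}. \tag{B1}
$$

Put $y_P=2^k(e^{|zh_P|}-1)$. Let $x_j$ be the maximum over $i$ of $1+\sum_{\mathcal C}\prod_{P\in\mathcal C}y_P$, where the sum runs over connected sets of at most $j$ terms that cover $i$. Removing the terms that contain $i$ leaves components attached at distinct qubits of those terms. Hence
$$
x_{j+1}\le\max_i\prod_{P\ni i}\left(1+y_Px_j^{k-1}\right).
$$
There is thus a constant $z_0>0$ such that $x_j\le3/2$ for all $j$ whenever $|z|\le z_0$.

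Induction on $|S|$ in (B1) now gives $|Z_S/Z_{S\setminus i}-1|\le1/2$, since the inductive hypothesis bounds $|Z_{S\setminus\operatorname{supp}\mathcal C}/Z_{S\setminus i}|$ by $2^{k|\mathcal C|}$. Therefore $\ln Z_{[n]}$ is analytic and bounded by $n$ on this disc.

At $z=-it$, its Taylor polynomial of degree $q$ has error $O(n(n^{-\delta}/z_0)^{q+1})$, so a constant $q$ suffices. The coefficients are determined by the first $q$ moments of $h$, which are sums of $n^{O(kq)}$ explicit terms. ∎

### 3. Proof of Proposition 5

Here and below, $O(\cdot)$ and $o(\cdot)$ may depend on $k,\delta,\eta,M_0$, but not on $H$ or $t\in[0,t_*]$. Constants $C$ still depend only on $k$.

Identify the qubit space with the subspace of the $n$-mode Fock space in which all occupations are at most one. Let $\Pi$ project onto it, and define $\|\varphi\|_*:=\|(\mathcal N+1)^2\varphi\|$.

Only $O(n^{k-j})$ Pauli strings contain $j$ given qubits. Hence a term of $\tilde h$ on $j$ qubits has a coefficient of modulus at most $Cn^{1-j}$. In particular, $|u_{ij}|,|v_{ij}|\le C/n$.

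*Step 1: comparison of generators.* We claim that
$$
\|(\tilde h\Pi-\Pi Q)\varphi\|\le Cn^{-1/2}\|\varphi\|_*. \tag{B2}
$$
Both operators change $\mathcal N$ by at most $k$, so it suffices to bound their blocks on each sector $\mathcal N=p$. We use the Schur test: the norm of a matrix is at most the geometric mean of its largest absolute row and column sums.

Consider the terms of $\tilde h$ with $a$ factors $\sigma^+$, $b$ factors $\sigma^-$, and $c$ factors $\nu$. Their column sums are at most $Cn^{1-b-c}(p+1)^{b+c}$, and their row sums are at most $Cn^{1-a-c}(p+1)^{a+c}$. Their norm is therefore at most
$$
Cn\left(\frac{p+1}n\right)^{(a+b)/2+c}.
$$
Since $a+b+c\ge2$, the exponent is at least $3/2$ unless $c=0$ and $a+b=2$. The terms in this last case sum to $\Pi Q\Pi$. As $p\le n$, the others obey the required bound.

It remains to bound $\Pi Q(I-\Pi)$. Its entries are at most $C/n$, and each must remove a double occupancy. The hopping part has at most $n$ entries per column and $p^2$ per row. The pair-annihilation part has at most $Cp$ per column and $Cpn$ per row. Both have norm at most $Cp/\sqrt n$. This proves (B2).

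*Step 2: growth of excitation numbers.* Write $\Gamma^\dagger a\Gamma=\mathsf Aa+\mathsf Ba^\dagger$. Then $M=1+\|\mathsf B\|_{\rm HS}^2$ and $\|\mathsf A\|^2\le M$. The operator $\Gamma^\dagger(\mathcal N+1)\Gamma$ is the sum of the constant $M$, a hopping term whose matrix has norm at most $2M$, and pair terms whose matrices have Hilbert–Schmidt norm at most $M$. Its blocks on the sector $\mathcal N=p$ thus have norm at most $CM(p+1)$.

On the qubit space,
$$
\mathcal O:=R^\dagger(\mathcal N+1)R=1+D+\sum_i(1-2|s_i|^2)\nu_i-\sum_i(c_is_i\sigma_i^++\text{h.c.}) \tag{B3}
$$
has blocks of norm at most $C(1+D+p)$.

Inverting $\Gamma$ or $R$ leaves $M$ and $D$ unchanged. Applying each block bound twice gives
$$
\|\Gamma^{\pm1}\varphi\|_*\le CM^2\|\varphi\|_*,\qquad\|R^{\pm1}\varphi\|_*\le C(1+D)^2\|\varphi\|_* . \tag{B4}
$$

*Step 3: comparison of dynamics.* By (3), the unitary $\mathcal W(t):=e^{i\int_0^tf_0}R(t)^\dagger e^{-iht}$ is generated by $\tilde h(t)$. Differentiate $\mathcal W^\dagger\Pi\Gamma\varphi$, and use (B2), (B4), $M\le CM_0$, and $t\le n^{1/2-\delta}$. For every Fock vector with $\|\varphi\|_*<\infty$, this gives
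$$
\|\mathcal W\Pi\varphi-\Pi\Gamma\varphi\|=O(n^{-\delta})\|\varphi\|_*. \tag{B5}
$$
Taking $\varphi=|0\rangle$ shows that $\|(I-\Pi)\gamma\|=o(1)$.

The rows of $u$ and $v$ have Euclidean norm at most $Cn^{-1/2}$. Hence the derivative of $\Gamma^\dagger a_i\gamma$ has norm $\|[Q,a_i]\gamma\|\le C\sqrt{M/n}$, and so
$$
\|a_i\gamma\|=O(n^{-\delta})\quad\text{for every }i. \tag{B6}
$$

*Step 4: the amplitude.* Let $\chi=\bigotimes_i(c_i|0\rangle+s_i|1\rangle)$. By (B5), $L$ equals the phase in (5) times $\langle\chi|\gamma\rangle$, up to $O(n^{-\delta})$.

Suppose that $D>n^{\delta/4}$. In $\chi$, the operator $\mathcal N$ has mean $D$ and variance at most $D$. In $\gamma$, it has mean $O(1)$. Splitting at $\mathcal N=D/2$ gives $|\langle\chi|\gamma\rangle|=O(D^{-1/2})=O(n^{-\delta/8})$.

Suppose instead that $D\le n^{\delta/4}$. For $i\notin S$, the $i$th factor of $\chi$ has overlap $e^{-|s_i|^2/2}(c_i+|s_i|^2)=1-O(|s_i|^4)$ with the coherent state of amplitude $s_i$. Since $\sum_{i\notin S}|s_i|^4\le n^{-\delta/4}$, replacing all these factors by coherent states costs $O(n^{-\delta/8})$.

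Moreover, $|S|\le n^{3\delta/4}$. By (B6), projecting $\gamma$ onto the vacuum on $S$ costs $O(n^{-5\delta/8})$. What remains is $\prod_{i\in S}c_i$ times the overlap of the coherent state $|z\rangle$ with $\gamma$. This is (5).

Let $\tanh r_j$ be the singular values of $K$. Then $M=1+\sum_j\sinh^2r_j$, and therefore
$$
|\gamma_0|=\prod_j(\cosh r_j)^{-1/2}\le M^{-1/4},\qquad1-\|K\|\ge\frac1{2M}.
$$
Together with $c_i\le e^{-|s_i|^2/2}$, these give the bound on $|\tilde L|$.

*Step 5: running time.* Equations (3) and (4), together with the equation for $e^{-i\int f_0}$, form a real polynomial system of constant degree. It has $\operatorname{poly}(n)$ variables and polynomially bounded coefficients, and every variable stays bounded by one. Errors therefore grow by at most $e^{\operatorname{poly}(n)}$. Taylor steps of length $1/\operatorname{poly}(n)$, with polynomially many terms and bits, give accuracy $2^{-n}$ in polynomial time.

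Also, $|\dot M|=|\langle\gamma|[Q,\mathcal N]|\gamma\rangle|\le CM$, so $t_*$ can be found on a grid of constant mesh. The cutoffs on $D$ and $|s_i|$ can be changed by constant factors without affecting the estimates, so rounding near them is harmless. ∎

### 4. Proof of Proposition 6

Let $\mathcal E:=\{t\in[0,t_*]:|L(t)|\ge\eta\}$. If its Lebesgue measure is below $\eta t_*$, the conclusion is immediate. Assume otherwise. We will bound $M(t_*)$ by a constant $C_\eta$, where such constants depend on $k$ and $\eta$ but **not** on $M_0$.

*Step 1: $t_*$ is a short signed sum of elements of $\mathcal E$.* The Raikov–Kneser theorem [17] states that nonempty compact subsets $A,A'$ of a circle satisfy $|A+A'|\ge\min\{1,|A|+|A'|\}$, in normalized measure.

Let $t_1=\max\mathcal E\ge\eta t_*$ and $q=\lceil1/\eta\rceil$. The image of $\mathcal E$ in $\mathbb R/t_1\mathbb Z$ has normalized measure at least $\eta$. Its $q$-fold sumset is compact and has full measure, so it is the whole circle. Thus $t_*$ is a sum of $q$ elements of $\mathcal E$ plus $jt_1$ for some integer $j$, and necessarily $|j|\le q$. So $t_*$ is a signed sum of at most $2q$ elements of $\mathcal E$.

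*Step 2: the state at time $t_*$ has few excitations.* For $t\in\mathcal E$ and large $n$, Proposition 5 gives $M^{-1/4}e^{-D/(4M)}\ge\eta/2$. Hence $M(t),D(t)\le C_\eta$.

On the qubit space, define $\tilde U_t:=e^{-i\int_0^tf_0}R\,\Pi\Gamma\Pi$ and $\tilde U_{-t}:=\tilde U_t^\dagger$. For $t\in\mathcal E$, (B4) and (B5) give
$$
\|\tilde U_{\pm t}\varphi\|_*\le C_\eta\|\varphi\|_*,\qquad\|(e^{\mp iht}-\tilde U_{\pm t})\varphi\|=O(n^{-\delta})\|\varphi\|_* .
$$
For the lower sign, (B5) is applied to the Fock vector $\Gamma^\dagger R^\dagger\varphi$. Composing at most $2q$ of these maps yields a vector $\varphi_*$ such that
$$
\|e^{-iht_*}|0^n\rangle-\varphi_*\|=o(1),\qquad\|\varphi_*\|_*\le C_\eta. \tag{B7}
$$

*Step 3: comparison at time $t_*$.* Let $\psi=\Pi\gamma(t_*)$, and let $\mathcal O$ be the operator (B3) at time $t_*$.

The vector $\psi$ has even parity, so the linear terms in (B3) have zero expectation. Since $\|(I-\Pi)\gamma\|=o(1)$ and $\|\mathcal N\gamma\|\le CM$, we have $\|\psi\|=1-o(1)$ and $\langle\psi|\mathcal N|\psi\rangle=M-1-o(1)$. By (B6), $\sum_i|s_i|^2\langle\psi|\nu_i|\psi\rangle=o(1)D$. Therefore
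$$
\langle\psi|\mathcal O|\psi\rangle=(1+o(1))(M+D).
$$
The block bound following (B3) also gives $\|\mathcal O\psi\|\le C(M+D)$.

By (B5) and (B7), $\psi$ is within $o(1)$ of a phase times $R^\dagger\varphi_*$. Consequently,
$$
\langle\psi|\mathcal O|\psi\rangle\le\|\mathcal OR^\dagger\varphi_*\|+o(1)\|\mathcal O\psi\|\le C_\eta+o(1)(M+D).
$$
Comparing the last two displays gives $M(t_*)\le2C_\eta$ for all large $n$. Choosing $M_0>2C_\eta$ contradicts $M(t_*)\ge M_0$, which completes the proof. ∎
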